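# Nonparametric empirical Bayes improvement of black-box predictors: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$, be independent, and let $\tilde\mu_i$ be a predictor computed from the observations indexed by a set $\mathcal D_i\not\ni i$. We study the regret relative to the best estimator $\tilde\mu_i+g(Y_i-\tilde\mu_i)$, for procedures that see only the values of the observations and of the predictors. Greenshtein, Mantzura and Ritov obtained regret $o(n)$ under a tail condition and a mixing-type condition.

We allow all measurable predictors whose errors lie in $m\ge2$ unit intervals, except with average probability $\eta$. Call a set of indices a clique if each member's predictor may use all the other members. We prove that the minimax regret is $o(n)$ if and only if $\eta\to0$ and $m$ cliques can cover only $o(n)$ indices. We determine its order up to logarithmic factors for sequential, window and $K$-fold cross-fitted predictors. For Lipschitz predictors, including Kalman smoothers, the regret is polylogarithmic when the Lipschitz constant is bounded and the errors are uniformly sub-Gaussian.

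*Keywords:* clique number; cross-fitting; empirical Bayes; Kalman filter; minimax regret

## 1. Introduction

We observe $Y_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, with i.i.d. standard normal errors, and wish to estimate $\boldsymbol\mu$ under squared loss. The means are fixed; random means are handled by conditioning on them. For each $i$ we are given a predictor $\tilde\mu_i$, a measurable function of $(Y_j)_{j\in\mathcal D_i}$, where $i\notin\mathcal D_i$. We call $\mathcal D=(\mathcal D_1,\dots,\mathcal D_n)$ the *pattern*. Put

$$Z_i=Y_i-\tilde\mu_i,\qquad \nu_i=\mu_i-\tilde\mu_i,\qquad G=\frac1n\sum_i\mathcal L(\nu_i).$$

Then $Z_i=\nu_i+\varepsilon_i$, and the two summands are independent.

Let $r(G)\le1$ be the Bayes risk for estimating $\nu\sim G$ from $Z=\nu+\varepsilon$. Choosing an index at random shows that the best estimator of the form $\tilde\mu_i+g(Z_i)$ has total risk $nr(G)$; see [10], Lemma 1. The *regret* of an estimator $\boldsymbol\delta$ is therefore

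$$\operatorname{Reg}(\boldsymbol\delta)=E\|\boldsymbol\delta-\boldsymbol\mu\|^2-nr(G).$$

Greenshtein, Mantzura and Ritov [10] proved that a kernel procedure has regret $o(n)$. It consequently improves on the *canonical* estimators $\tilde{\boldsymbol\mu}+(1-\alpha)\boldsymbol Z$. They require that $G$ be nearly supported on an interval of length $O(\sqrt{\log n})$, and that kernel estimates built from $\boldsymbol Z$ have small conditional bias and variance. We ask exactly which patterns, and which spreads of $G$, permit this conclusion when nothing else is known about the predictors.

**Two parameters of a pattern.** A set $A$ of indices is a *clique* if $j\in\mathcal D_i$ for all distinct $i,j\in A$. It is *acyclic* if it can be ordered so that, for each $i\in A$, all members of $\mathcal D_i\cap A$ precede $i$. Define

$$\omega_m=\max_{\text{cliques }A_1,\dots,A_m}|A_1\cup\dots\cup A_m|,\qquad \chi_m=\min\sum_l\min(|A_l|,m).$$

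The minimum is over partitions of $\{1,\dots,n\}$ into acyclic sets $A_l$. A clique and an acyclic set share at most one index, so $\omega_m\le\chi_m\le n$.

### 1.1. Examples

#### 1.1.1. Filters and windows

For a sequential filter, $\mathcal D_i=\{1,\dots,i-1\}$. The whole index set is acyclic, and $\omega_m=\chi_m=\min(n,m)$.

For a two-sided window of radius $k$, runs of $k+1$ indices are cliques and residue classes modulo $k+1$ are acyclic. Hence $\omega_m=\chi_m=\min(n,(k+1)m)$.

#### 1.1.2. Cross-fitting and subsampling

Divide the indices into $K$ equal folds, and predict each fold from the others by any method. The folds are acyclic, and a set with one index from each fold is a clique. Thus $\omega_m=\chi_m=\min(n,Km)$.

Alternatively, put each $j\ne i$ in $\mathcal D_i$ independently, with a fixed probability $p<1$. A clique of size $k$ exists with probability at most $n^kp^{k(k-1)}$. So typically $\omega_m=O(m\log n)$, even when each predictor uses 99% of the data.

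#### 1.1.3. Kalman smoothers and regression

Let $\Omega$ be symmetric, with $0\preceq\Omega\preceq I$ and $\alpha_i=\Omega_{ii}>0$. The estimator $\boldsymbol Y-\Omega\boldsymbol Y$ has coordinates $\tilde\mu_i+(1-\alpha_i)Z_i$, where $Z_i=(\Omega\boldsymbol Y)_i/\alpha_i$. The Kalman smoother with working covariance $\Sigma$ has $\Omega=(I+\Sigma)^{-1}$. Leave-one-out least squares corresponds to the residual projection $\Omega$.

Here all the indices may form one clique, and we use smoothness instead. Put $\Lambda=1/\min_i\alpha_i$. The map $\boldsymbol Y\mapsto\boldsymbol Z$ is $\Lambda$-Lipschitz. Since $\Omega^2\preceq\Omega$, each of its coordinates is $\sqrt\Lambda$-Lipschitz.

### 1.2. The main ideas

Independence of $\nu_i$ and $\varepsilon_i$ for each $i$ does not give a law of large numbers.

**Example 1.1.** Let $\boldsymbol\mu=0$ and $\tilde\mu_i=-\prod_{j\ne i}\operatorname{sign}Y_j$. Then $\nu_i=S\operatorname{sign}\varepsilon_i$, where $S=\prod_j\operatorname{sign}\varepsilon_j$. If $S=1$, no residual lies in $(-1,1)$. If $S=-1$ and $n$ is large, about 95% of them do.

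Such coordination needs a large clique. Lemma 2 shows that dependence inflates the variance of a conditionally centered sum by at most the size of the largest clique. Conversely, a clique can occasionally produce residuals that look exactly like pure noise although the $\nu_i$ are not zero. Placing different cliques in different intervals gives a lower bound of order $\omega_m$.

These arguments have predecessors. Cliques appear in the hat-guessing games of Feige [8] and of Hod and Krzywkowski [12], and our lower bound adapts the modular-sum strategy for such games; see Butler et al. [3]. For $K$-fold cross-validation, a variance inflation bound of $K$ and extremal parity rules are given in [22]. Ordentlich [17] used parity to defeat loss estimation in discrete denoising. Our partition into acyclic sets is a directed version of Janson's coloring argument [14].

### 1.3. Background on normal empirical Bayes

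The compound approach is due to Robbins [20]. For independent observations, Brown and Greenshtein [2] studied kernel rules, and Jiang and Zhang [15] obtained polylogarithmic regret for light-tailed means. For bounded i.i.d. means, Polyanskiy and Wu [18] and Chen and Wu [6] established the order $(\log n/\log\log n)^2$. In those settings their logarithmic factors are better than ours.

Han and Zhang [11] and Chen, Deb and Ignatiadis [5] treat correlated noise, and Adusumilli, Gu and Tao [1] treat adaptive sampling. In these models the parameters are drawn before the noise. Our $\nu_i$ are themselves functions of the other noise variables.

We fit the correction by minimizing Stein's unbiased risk estimate [21]. This is score matching [13]; see Ghosh et al. [9] for its use in empirical Bayes. For a compactly supported Lipschitz function $\psi$, write

$$T_i(\psi)=\varepsilon_i\psi(Z_i)-\psi'(Z_i).$$

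Integration by parts in $\varepsilon_i$ gives

$$E\big(T_i(\psi)\mid\varepsilon_j,\ j\ne i\big)=0.\tag{1}$$

### 1.4. The rest of the paper

Section 2 lists the assumptions. Section 3 defines the retrospective estimator, bounds its regret (Theorem 3), and gives the main result (Theorem 4). Section 4 treats sequential estimation, and Section 5 proves the lower bound. The Appendix proves Theorem 3. It also shows that our estimator has regret $o(n)$ under the original assumptions of [10].

Throughout, $c$ and $C$ denote positive absolute constants.

## 2. Assumptions

**Assumption 1.** There is a union $\mathcal C$ of $m$ closed unit intervals with $G(\mathcal C)\ge1-\eta$, where $0\le\eta\le1$.

The intervals may be anywhere and need not be known. The tail condition of [10] is a special case, with $m=O(\sqrt{\log n})$ and $\eta=1/\log n$.

**Assumption 2.** The map $\boldsymbol Y\mapsto\boldsymbol Z$ is $\Lambda$-Lipschitz in the Euclidean norm, and each of its coordinates is $\sqrt\Lambda$-Lipschitz.

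Assumption 2 is optional; when it is not imposed we set $\Lambda=\infty$. Any $\ell$-Lipschitz residual map satisfies it with $\Lambda=\ell^2$. Necessarily $\Lambda\ge1$, because $\partial Z_i/\partial Y_i=1$.

A *black-box estimator* is a measurable function of the two observed vectors $\boldsymbol Y$ and $\tilde{\boldsymbol\mu}$. It has no access to the functions that produced $\tilde{\boldsymbol\mu}$. The estimators of [10], and ours, are of this kind. Let

$$\mathcal R(\mathcal D,m,\eta)=\inf_{\boldsymbol\delta}\ \sup\ \operatorname{Reg}(\boldsymbol\delta).$$

The infimum is over black-box estimators, which may depend on $\mathcal D,m,\eta$. The supremum is over all means and all predictors with pattern $\mathcal D$ that satisfy Assumption 1.

## 3. Retrospective empirical Bayes estimation

The estimator has a single tuning parameter $L\ge1$. Set $R=2\sqrt L$, $b=1/(8R)$ and $d=\lceil R^2\rceil$. For $j\in\mathbb Z$, let

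$$I_j=[(j-1)b,(j+1)b],\qquad w_j(z)=\cos^2\Big(\frac{\pi(z-jb)}{2b}\Big)1\{z\in I_j\}.$$

Then $\sum_jw_j=1$, and each point belongs to at most three of the $I_j$. Write $\|\cdot\|_j$ for the supremum norm on $I_j$. Let $\mathcal P_j$ be the set of polynomials $p$ of degree at most $d$ with $\|p\|_j\le4R$. Put

$$s_j(p;z)=w_j(z)p(z)^2-2(w_jp)'(z),\qquad S_j(p)=\sum_is_j(p;Z_i).$$

Let $\hat p_j$ be the minimizer of $S_j$ over $\mathcal P_j$ with the least $L_2(I_j)$ norm, and define

$$\hat\mu_i^I=Y_i-\sum_jw_j(Z_i)\hat p_j(Z_i).$$

We record some elementary facts. First,

$$w_j(Z_i)\big(\varepsilon_i-p(Z_i)\big)^2=w_j(Z_i)\varepsilon_i^2+s_j(p;Z_i)-2T_i(w_jp).\tag{2}$$

Second, the normal tail bound gives

$$R^4E\big\{(1+|\varepsilon|)^2;\ |\varepsilon|>R-1\big\}\le Ce^{-L}.\tag{3}$$

Third, every polynomial $u$ of degree at most $d$ satisfies

$$\|(w_ju)'\|_j\le CR^3\|u\|_j,\qquad \int\big\{(w_ju)^2+((w_ju)')^2\big\}\le\beta\int w_ju^2,\tag{4}$$

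where $\beta=C_0R^6$ and $C_0\ge1$ is absolute.

To verify (4), rescale $I_j$ to $[-1,1]$. There $\frac12(1-x^2)^2\le w\le(1-x^2)^2$ and $w'^2\le\pi^2w$. The first bound follows from Bernstein's inequality $\sqrt{1-x^2}\,|u'|\le d\|u\|_\infty$. The second follows from

$$\int(1-x^2)^3u'^2\le d(d+5)\int(1-x^2)^2u^2,$$

which holds because the orthogonal polynomials for the weight $(1-x^2)^2$ satisfy $-((1-x^2)^3P_k')'=k(k+5)(1-x^2)^2P_k$. Scaling back uses $d/b\le16R^3$.

Finally, by volume comparison, each of $\mathcal P_j$ and $2\mathcal P_j$ has an $e^{-R^2}$-net in $\|\cdot\|_j$ of log-cardinality at most

$$(d+1)\log(1+16Re^{R^2})\le CR^4.\tag{5}$$

The first lemma shows that these polynomials approximate the Bayes rule uniformly over all priors.

**Lemma 1.** *Let $\nu\sim G$ and $\varepsilon\sim N(0,1)$ be independent, and let $Z=\nu+\varepsilon$. For every $G$ there are $p_j\in\mathcal P_j$ such that*

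$$\sum_jE\,w_j(Z)\big(\varepsilon-p_j(Z)\big)^2\le r(G)+Ce^{-L}.$$

**Proof.** Let $B_j=\{|\nu-jb|\le R\}$. If $P(B_j)=0$, take $p_j=0$. Otherwise let $h_j(z)=E(\varepsilon\mid Z=z,B_j)$. For a finite positive measure $\pi$ on $[-R,R]$,

$$h_j(jb+x)=x-\frac{\int\theta e^{\theta x}\,d\pi(\theta)}{\int e^{\theta x}\,d\pi(\theta)}.$$

For complex $|x|\le1/R$ we have $\operatorname{Re}e^{\theta x}\ge|e^{\theta x}|/2$. The right side is thus analytic on this disc and bounded by $3R$. By Cauchy's estimate, its Taylor polynomial $p_j$ of degree $d$ satisfies $\|p_j-h_j\|_j\le R8^{-d}$. In particular, $p_j\in\mathcal P_j$.

Let $h(z)=E(\varepsilon\mid Z=z)$, so that $r(G)=E(\varepsilon-h(Z))^2$. By orthogonality and the optimality of $h_j$ on $B_j$,

$$E\{w_j(\varepsilon-p_j)^2;B_j\}\le E\,w_j(\varepsilon-h)^2+R^28^{-2d}Ew_j,$$

with all functions evaluated at $Z$. Off $B_j$, the event $Z\in I_j$ forces $|\varepsilon|>R-1$. Sum over $j$ and apply (3). $\square$

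Write $\omega(A)$ for the size of the largest clique contained in $A$.

**Lemma 2.** *For $i\in A$, let $X_i$ be a square integrable function of $(\varepsilon_j)_{j\in\mathcal D_i\cup\{i\}}$ with $E(X_i\mid\varepsilon_j,\ j\ne i)=0$. Then*

$$E\Big(\sum_{i\in A}X_i\Big)^2\le\omega(A)\sum_{i\in A}EX_i^2.$$

**Proof.** Let $X_i=\sum_UX_i^U$ be the orthogonal Hoeffding decomposition, indexed by $U\subset\{1,\dots,n\}$; see [7]. The hypotheses imply that $X_i^U=0$ unless $i\in U\subset\mathcal D_i\cup\{i\}$. For a fixed $U$, the indices $i$ with this property form a clique. By Cauchy–Schwarz,

$$E\Big(\sum_{i\in A}X_i^U\Big)^2\le\omega(A)\sum_{i\in A}E(X_i^U)^2.$$

Now sum over $U$. $\square$

**Example 1.1 (continued).** Take $X_i=\nu_i\operatorname{sign}\varepsilon_i$. All the $X_i$ equal $S$, so Lemma 2 holds with equality.

**Theorem 3.** *Under Assumption 1, for every pattern and every $L\ge1$,*

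$$\operatorname{Reg}(\hat{\boldsymbol\mu}^I)\le C\Big[ne^{-L}+L^2n\eta+\min\big\{L^3\sqrt{n\omega_m},\ L^6\chi_m,\ L^6\Lambda m\big\}\Big].$$

*The last entry of the minimum requires Assumption 2.*

The proof is in the Appendix.

The choice $L=\log n$ needs no knowledge of $\mathcal D$, $m$, $\eta$ or $\Lambda$. Suppose, for instance, that $\Lambda$ is bounded, as for a Kalman smoother whose $\alpha_i$ are bounded away from zero. If $G$ is uniformly sub-Gaussian, then $m=O(\sqrt{\log n})$ and $\eta=1/n$ give regret $O(\log^{13/2}n)$. If $G$ only has a bounded $p$th absolute moment, $p>0$, the regret is $O(n^{1/(p+1)}\log^6n)$. The working model need not be true, and the means need not be stationary.

We can now state the main result.

**Theorem 4.** *Let $m\ge2$, let $0\le\eta\le1$, and let $\mathcal D$ be any pattern.*

(i) *With $L=\log\{6n/(\omega_m+n\eta)\}$,*

$$c(\omega_m+n\eta)\le\mathcal R(\mathcal D,m,\eta)\le CL^6\big(\min\{\sqrt{n\omega_m},\chi_m\}+n\eta\big).$$

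*The estimator $\hat{\boldsymbol\mu}^I$ satisfies the upper bound.*

(ii) *When $\mathcal D$, $m$ and $\eta$ vary with $n$,*

$$\mathcal R(\mathcal D,m,\eta)=o(n)\quad\text{if and only if}\quad\omega_m=o(n)\ \text{ and }\ \eta\to0.$$

**Proof.** The upper bound is Theorem 3, since $L\ge\log3$ and $\omega_m\le\min\{\sqrt{n\omega_m},\chi_m\}$. The lower bound is proved in Section 5. For (ii), put $x=\omega_m/n+\eta$. By (i),

$$cx\le\mathcal R/n\le C\sqrt x\,\log^6(6/x).\qquad\square$$

Whenever $\chi_m=O(\omega_m)$, the two bounds in (i) differ only by a factor $O(L^6)$. For cross-fitting with $K$ equal folds, the black-box minimax regret is therefore $\min(n,Km)+n\eta$ up to that factor. For general patterns, (ii) is exact, but (i) may leave a polynomial gap, which we have not closed.

Strict improvement of canonical estimators also holds without a mixing condition.

**Corollary 5.** *Suppose that $G$ converges weakly to a probability distribution $G_0$, and that either $\omega_1=o(n)$ or Assumption 2 holds with $\Lambda=o(n)$. Let*

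$$\hat{\boldsymbol\mu}=\tilde{\boldsymbol\mu}+(1-\alpha_n)\boldsymbol Z+\boldsymbol\xi,$$

*with constants $\alpha_n\to\alpha\in[0,1]$ and $E\|\boldsymbol\xi\|^2=o(n)$. Exclude the case in which $\alpha>0$ and $G_0=N(0,(1-\alpha)/\alpha)$. If $L\to\infty$ slowly enough, then*

$$\limsup\frac{E\|\hat{\boldsymbol\mu}^I-\boldsymbol\mu\|^2}{E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2}\le\frac{r(G_0)}{(1-\alpha)^2+\int(\alpha\nu)^2\,dG_0(\nu)}<1.$$

**Proof.** Let $m\to\infty$ so slowly that $m\omega_1=o(n)$, or $m\Lambda=o(n)$, as the case may be. Tightness allows $\eta\to0$. Since $\omega_m\le m\omega_1$, Theorem 3 gives regret $o(n)$.

The risk $r(G)$ is the infimum of $E(\varepsilon-h(Z))^2$ over bounded continuous $h$. Each of these functionals is weakly continuous in $G$, so $\limsup r(G)\le r(G_0)$.

Next, $\hat{\boldsymbol\mu}-\boldsymbol\mu=(1-\alpha_n)\boldsymbol\varepsilon-\alpha_n\boldsymbol\nu+\boldsymbol\xi$. By Minkowski's inequality and weak convergence, $\liminf n^{-1}E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2$ is at least $(1-\alpha)^2+\int(\alpha\nu)^2dG_0$. This is the risk of the rule $(1-\alpha)z$ under $G_0$.

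The Bayes rule is $z+f'(z)/f(z)$, where $f$ is the density of $G_0*N(0,1)$. The two risks can therefore be equal only if $f'/f=-\alpha z$, which is the excluded case. $\square$

## 4. Sequential estimation

Now let $\mathcal D_i=\{1,\dots,i-1\}$, and require the estimate of $\mu_i$ to be made at time $i$. We replace minimization by exponential weighting; see Cesa-Bianchi and Lugosi [4].

Let $\mathcal N_j$ be the net of $\mathcal P_j$ from (5). Let $\lambda=c_0/\beta$, where $c_0>0$ is a sufficiently small absolute constant. Define probability weights on $\mathcal N_j$, and their means, by

$$\pi_{ij}(p)\propto\exp\Big\{-\lambda\sum_{l<i}s_j(p;Z_l)\Big\},\qquad\bar p_{ij}=\sum_{p\in\mathcal N_j}\pi_{ij}(p)\,p.$$

Set $\hat\mu_i^{IS}=Y_i-\sum_jw_j(Z_i)\bar p_{ij}(Z_i)$.

Let $J$ be the set of $j$ for which $I_j$ is within distance $R$ of $\mathcal C$. Then $|J|\le CmR^2$. If $Z_i\in I_j$ with $j\notin J$, then $\nu_i\notin\mathcal C$ or $|\varepsilon_i|>R$. By (3) and the independence of $\nu_i$ and $\varepsilon_i$,

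$$\sum_{j\notin J}\sum_iE\{R^4(1+|\varepsilon_i|);\ Z_i\in I_j\}\le C(R^4n\eta+ne^{-L}).\tag{6}$$

This bound holds for every pattern, and is used again in the Appendix.

**Theorem 6.** *For arbitrary sequential predictors satisfying Assumption 1, and every $L\ge1$,*

$$\operatorname{Reg}(\hat{\boldsymbol\mu}^{IS})\le C\big(ne^{-L}+L^2n\eta+L^6m\big).$$

By Theorem 4, for $m\ge2$ no black-box estimator has worst-case regret below $c\{\min(n,m)+n\eta\}$, even retrospectively. With $L=\log n$ and $m\le n$, the bound is thus optimal up to logarithmic factors.

**Proof.** The polynomial $\bar p_{ij}$ depends only on the past, so $ET_i(w_j\bar p_{ij})=0$. Convexity of the square, (2) and Lemma 1 give

$$\operatorname{Reg}(\hat{\boldsymbol\mu}^{IS})\le\sum_j\sum_iE\{s_j(\bar p_{ij};Z_i)-s_j(p_j;Z_i)\}+Cne^{-L}.$$

By (4), $|s_j|\le CR^4$, so the terms with $j\notin J$ are bounded by (6). Replacing every $p_j$ by a nearest point $p_j^\circ\in\mathcal N_j$ costs at most $CnR^3e^{-R^2}\le Cne^{-L}$.

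Fix $j\in J$ and drop it from the notation. Put $\Delta_i(p)=s(p;Z_i)-s(\bar p_i;Z_i)$. The normalizing constants of the weights telescope:

$$\prod_i\sum_p\pi_i(p)e^{-\lambda\Delta_i(p)}=\frac1{|\mathcal N|}\sum_pe^{-\lambda\sum_i\Delta_i(p)}.$$

We have $\lambda|\Delta_i|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Since $s$ is quadratic in $p$,

$$\sum_p\pi_i(p)\Delta_i(p)=\sum_p\pi_i(p)\,w(Z_i)(p-\bar p_i)^2(Z_i).$$

It follows that

$$-\sum_i\Delta_i(p^\circ)\le\frac{\log|\mathcal N|}\lambda+\sum_i\sum_p\pi_i(p)\big\{\lambda\Delta_i(p)^2-w(Z_i)(p-\bar p_i)^2(Z_i)\big\}.\tag{7}$$

Write $u=p-\bar p_i$. As a function of $Z_i$, $\Delta_i(p)=wu(p+\bar p_i)-2(wu)'$. By (4), the Lebesgue integral of its square is at most $C\beta\int wu^2$.

If $|\nu_i-jb|\le R$, the conditional density of $Z_i$ given the past varies over $I_j$ by a factor of at most $e^{2b(R+b)}\le2$. For small $c_0$, the braces in (7) then have nonpositive conditional mean. Otherwise they are at most $CR^41\{Z_i\in I_j,\ |\varepsilon_i|>R-1\}$. By (3), these terms contribute at most $Cne^{-L}$ over all $i$ and $j$.

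Finally, $\sum_{j\in J}\lambda^{-1}\log|\mathcal N_j|\le CmR^{12}$. $\square$

## 5. Unfavorable predictors

**Proposition 7.** *Let $A_1,\dots,A_k$ be disjoint cliques, and let $t\ge4$. Consider all means and all predictors with pattern $\mathcal D$ for which $|\nu_i-tl|\le1/2$ when $i\in A_l$, and $\nu_i=0$ for the remaining $i$. Over this class, every black-box estimator satisfies*

$$\sup\operatorname{Reg}\ge c\sum_l|A_l|-Cne^{-t}.$$

**Proof.** We construct a random predictor and bound the average regret.

*Step 1: errors that leave no trace.* Let $a=1/2$. Under the law $P_0$, let $\varepsilon$ have the standard normal density $\varphi$. Given $\varepsilon$, let $V=\pm a$ with respective probabilities $\frac12\min\{1,\varphi(\varepsilon\pm a)/\varphi(\varepsilon)\}$, and let $V=0$ otherwise. This is a Metropolis step. With $Z=\varepsilon+V$, the pair $(\varepsilon,Z)$ is exchangeable, and in particular $Z\sim N(0,1)$.

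Let $H$ put masses $\gamma,1-2\gamma,\gamma$ on $-a,0,a$. Its Bayes rule is

$$\delta(z)=\frac{2\gamma ae^{-a^2/2}\sinh az}{1-2\gamma+2\gamma e^{-a^2/2}\cosh az}.$$

Put $\Delta=E_0V^2-E_0(V-\delta(Z))^2$. By dominated convergence and exchangeability, as $\gamma\to0$,

$$\frac\Delta\gamma\to4ae^{-a^2/2}E_0(V\sinh aZ)=2ae^{-a^2/2}E_0\{(Z-\varepsilon)(\sinh aZ-\sinh a\varepsilon)\}>0.$$

Fix a rational $\gamma\le1/8$ with $\Delta>0$. Then fix an integer $Q$ such that $Q\gamma$ is an integer and $q=1/Q\le\min(1/4,\Delta/8)$. Choose a map $F:\mathbb Z_Q\to\{-a,0,a\}$ that carries the uniform law to $H$, and fix one preimage $x(v)$ of each value $v$.

*Step 2: one clique.* Let $A$ be a clique. Draw the following *seeds*, independently of one another and of the noise:

- a fair coin $B\in\{0,1\}$ and a uniform $W_0\in\mathbb Z_Q$;
- for each $i\in A$, a uniform permutation $\pi_i$ of $\mathbb Z_Q$ and a uniform $U_i\in[0,1]$.

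Use $(\varepsilon_i,U_i)$ to generate $V_i$ with $(\varepsilon_i,V_i)\sim P_0$. Define

$$W_i=\pi_i^{-1}(x(V_i)),\qquad S=W_0+\sum_{j\in A}W_j,\qquad\nu_i=B\,F\big(\pi_i(W_i-S)\big).$$

The term $W_i$ cancels in $W_i-S$. Hence, for fixed seeds, $\nu_i$ depends only on the $\varepsilon_j$ with $j\in A\setminus\{i\}\subset\mathcal D_i$.

Because of $W_0$, the sum $S$ is uniform and independent of $B$ and of all the triples $(\varepsilon_i,U_i,\pi_i)$. Given $B=1$ and $S=0$, the pairs $(\varepsilon_i,\nu_i)$ are i.i.d. $P_0$.

Given $B=1$ and $S=s\ne0$, they are i.i.d. with a law $P_1$ that does not depend on $s$. Indeed, given also $(\varepsilon_i,V_i)$, the variable $\pi_i(W_i-s)$ is uniform on $\mathbb Z_Q\setminus\{x(V_i)\}$. Averaging over $S$ gives

$$qP_0+(1-q)P_1=N(0,1)\otimes H.\tag{8}$$

Thus the rule $g=B\delta$, which is available to the oracle, has average risk $r(H)/2$ per coordinate.

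*Step 3: the Bayes risk given the residuals.* Reveal to the statistician whether the event $\mathcal E=\{B=1,\ S\ne0\}$ occurred. This can only lower the Bayes risk.

Let $f_1$ be the density of $Z$ under $P_1$, and put $e_l(z)=E_l(V-\delta(Z)\mid Z=z)$ for $l=0,1$. Then $|e_0|\le1$. By (8),

$$(1-q)f_1e_1=-q\varphi e_0,\qquad(1-q)f_1\ge(1-2\gamma-q)\varphi\ge\varphi/2.$$

Consequently $(1-q)E_1e_1(Z)^2\le2q^2$. The contribution of $\mathcal E$ to the Bayes risk of one coordinate is therefore at least

$$\tfrac12(1-q)E_1(V-\delta(Z))^2-q^2.$$

On $\mathcal E^c$ the residuals are i.i.d. $N(0,1)$ for either value of $B$. The posterior probability of $B=1$ is then $q/(1+q)$, so the posterior mean of $\nu_i$ has absolute value at most $q$. The contribution of $\mathcal E^c$ is at least $\frac12qE_0V^2-q^2$.

Adding the two contributions and using (8), the Bayes risk per coordinate is at least

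$$\tfrac12r(H)+\tfrac12q\Delta-2q^2\ge\tfrac12r(H)+\tfrac14q\Delta.\tag{9}$$

*Step 4: several cliques.* Apply Step 2 to each $A_l$ with independent seeds, and add $tl$ to its $\nu_i$. Set the remaining $\nu_i$ to zero. The blocks are independent, so (9) holds for every index in $\bigcup_lA_l$.

Let the oracle use $g(z)=tl+B_l\delta(z-tl)$, where $l$ is the integer nearest to $z/t$, and $B_l=0$ for $l\notin\{1,\dots,k\}$. It applies the intended rule to $Z_i$ unless $|\varepsilon_i|\ge t/2-1$. Since $|g(z)-z|\le t$, the additional risk per coordinate is at most

$$E\{(|\varepsilon|+t)^2;\ |\varepsilon|\ge t/2-1\}\le Ce^{-t}.$$

*Step 5: the observations add no information.* Draw $\boldsymbol\mu\sim N(0,\sigma^2I)$ independently of the seeds and the noise. Regarding $\nu_i$ as a function of the noise, set

$$\tilde\mu_i(\boldsymbol Y)=\mu_i-\nu_i(\boldsymbol Y-\boldsymbol\mu).$$

For each value of $\boldsymbol\mu$ and of the seeds, this predictor belongs to the stated class.

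A black-box estimator of $\boldsymbol\mu$ is equivalent to an estimator of $\boldsymbol\nu$ based on $(\boldsymbol Y,\boldsymbol Z)$. We may clip its coordinates to $[0,tk+1]$, so that the loss is bounded. The laws of $(\boldsymbol Y,\boldsymbol Z,\boldsymbol\nu)$ and $(\boldsymbol\mu,\boldsymbol Z,\boldsymbol\nu)$ differ in total variation by at most $E\|\boldsymbol\varepsilon\|/\sigma$. Moreover, $\boldsymbol\mu$ is independent of $(\boldsymbol Z,\boldsymbol\nu)$.

As $\sigma\to\infty$, the Bayes risk therefore tends to the Bayes risk given $\boldsymbol Z$ alone. The proposition follows with $c=q\Delta/4$. $\square$

**Proof of the lower bound in Theorem 4.** Take $m-1$ disjoint cliques covering $\omega_{m-1}\ge\max(1,\omega_m/2)$ indices. Add $\lfloor n\eta\rfloor$ further singletons, or all the remaining indices if there are fewer. Together these cliques cover at least $(\omega_m+n\eta)/3$ indices.

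Assumption 1 holds, with one interval for each of the first $m-1$ cliques and one around zero. Let $t\to\infty$ in Proposition 7. $\square$

If $m\to\infty$, the condition $\omega_m=o(n)$ remains necessary when $G$ is confined to the single interval $[0,m]$. Indeed, suppose $\omega_m\ge\rho n$ for some fixed $\rho>0$. For large $m$, the largest $\lfloor m/(2t)\rfloor$ of the cliques cover at least $\rho n/(4t)$ indices. Proposition 7, with $t$ a large constant, gives regret of order $n$.

Likewise, if all the indices form one clique, bounded prediction errors already force regret of order $n$. Hence the mixing-type condition of [10] cannot simply be deleted.

These lower bounds concern black-box estimators only. We make no such claim for procedures that can rerun the predictor on perturbed data, as in [17].

## Appendix: Proof of Theorem 3

### A.1. Reduction

For $u\in2\mathcal P_j$ and a set $A$ of indices, put

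$$\zeta_{ij}(u)=2T_i(w_ju)-w_j(Z_i)u(Z_i)^2,\qquad M_j(A)=\sup_{u\in2\mathcal P_j}\sum_{i\in A}\zeta_{ij}(u)\ge0.$$

This is an offset process in the sense of Liang, Rakhlin and Sridharan [16].

Since $\hat p_j$ minimizes a convex quadratic over a convex set,

$$S_j(p)-S_j(\hat p_j)\ge\sum_iw_j(Z_i)(p-\hat p_j)^2(Z_i),\qquad p\in\mathcal P_j.\tag{10}$$

By convexity of the square,

$$(\hat\mu_i^I-\mu_i)^2\le\sum_jw_j(Z_i)\big(\varepsilon_i-\hat p_j(Z_i)\big)^2.$$

Combine this with (2), (10) and Lemma 1, taking $u=p_j-\hat p_j$. We obtain

$$\operatorname{Reg}(\hat{\boldsymbol\mu}^I)\le Cne^{-L}+\sum_jEM_j(\{1,\dots,n\}).$$

By (4), $|\zeta_{ij}(u)|\le CR^4(1+|\varepsilon_i|)1\{Z_i\in I_j\}$. The terms with $j\notin J$ are thus covered by (6).

It remains to bound $M(A)=\sum_{j\in J}EM_j(A)$. This set function is subadditive over disjoint sets. We claim that

$$M(A)\le CR^4|A|,\tag{11}$$

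$$M(A)\le CR^6\sqrt{m\,\omega(A)\,|A|},\tag{12}$$

$$M(A)\le C\kappa mR^{12}+C|A|e^{-L}.\tag{13}$$

Here (13) holds with $\kappa=1$ if $A$ is acyclic. It holds with $\kappa=\Lambda$ if $A=\{1,\dots,n\}$ and Assumption 2 is satisfied.

These three bounds imply the theorem. The bound involving $\Lambda$ is (13). The bound involving $\chi_m$ follows by applying the better of (11) and (13) to each set of an optimal partition.

For the bound involving $\omega_m$, take $m$ disjoint cliques, possibly empty, that cover $\omega_m$ indices. The smallest has at most $\omega_m/m$ members. No larger clique exists among the uncovered indices, since it could replace that one. Apply (11) to the covered indices and (12) to the rest. The total is at most

$$CR^4\omega_m+CR^6\sqrt{n\omega_m}\le CR^6\sqrt{n\omega_m}.$$

Inequality (11) follows at once from the bound on $|\zeta_{ij}|$.

For (12), expand $u=\sum_{k\le d}c_kt_{jk}$ in the Chebyshev polynomials of $I_j$. Then $\|t_{jk}\|_j=1$ and $\sum_kc_k^2\le2\|u\|_j^2$. Hence

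$$M_j(A)^2\le CR^2\sum_{k\le d}\Big(\sum_{i\in A}T_i(w_jt_{jk})\Big)^2.$$

By (4), $\sum_jET_i(w_jt_{jk})^2\le CR^6$. Lemma 2 applies by (1), and gives $\sum_jEM_j(A)^2\le CR^{10}\omega(A)|A|$. Cauchy–Schwarz and $|J|\le CmR^2$ now yield (12).

### A.2. Proof of (13)

We need two lemmas. The first rests on the Gaussian change of variables formula, in the manner of Ramer [19]. Write

$$V_i(\Psi)=T_i(\Psi)-\Psi(Z_i)^2-\Psi'(Z_i)^2.$$

**Lemma 8.** *Let $\Psi$ be compactly supported, $\frac12$-Lipschitz, and continuously differentiable off a finite set. For $A$ and $\kappa$ as in (13),*

$$E\exp\Big\{\kappa^{-1}\sum_{i\in A}V_i(\Psi)\Big\}\le1.$$

**Proof.** Let $\Phi:\mathbb R^k\to\mathbb R^k$ be $\frac12$-Lipschitz, with almost everywhere defined Jacobian $N$. The map $x\mapsto x-\Phi(x)$ is a bi-Lipschitz bijection. Therefore

$$E\big[\det(I-N)\exp\{\langle\boldsymbol\varepsilon,\Phi\rangle-\|\Phi\|^2/2\}\big]=1,$$

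where $\Phi$ and $N$ are evaluated at $\boldsymbol\varepsilon$. For $l\ge2$ we have $|\operatorname{tr}N^l|\le2^{2-l}\|N\|_F^2$. Thus

$$\log\det(I-N)=-\sum_{l\ge1}\frac{\operatorname{tr}N^l}l\ge-\operatorname{tr}N-\|N\|_F^2,$$

and so

$$E\exp\{\langle\boldsymbol\varepsilon,\Phi\rangle-\operatorname{tr}N-\|\Phi\|^2/2-\|N\|_F^2\}\le1.\tag{14}$$

Under Assumption 2, take $\Phi_i=\Psi(Z_i)/\Lambda$, which defines a $\frac12$-Lipschitz map. The chain rule applies almost surely, because each $Z_i$ has a density. Since $\partial Z_i/\partial\varepsilon_i=1$ and $\|\nabla Z_i\|^2\le\Lambda$,

$$\operatorname{tr}N=\Lambda^{-1}\sum_i\Psi'(Z_i),\qquad\|N\|_F^2\le\Lambda^{-1}\sum_i\Psi'(Z_i)^2.$$

The claim follows from (14) and $\Lambda\ge1$.

For acyclic $A$, (14) with $k=1$ gives $E(e^{V_i(\Psi)}\mid\varepsilon_j,\ j\ne i)\le1$. The noise variable of the last member of $A$ enters only its own factor. Integrate it out, and continue backwards through $A$. $\square$

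Lemma 8 carries a penalty for the derivative, whereas $\zeta_{ij}$ does not. The next lemma bridges this difference pointwise, so that no concentration of the empirical distribution is needed. As before, $\lambda=c_0/\beta$ with $c_0$ sufficiently small.

**Lemma 9.** *For every $u\in2\mathcal P_j$ there is a nonrandom function $\Psi_u$, satisfying the conditions of Lemma 8, such that almost surely, for all $i$,*

$$\zeta_{ij}(u)\le\lambda^{-1}V_i(\Psi_u)+CR^2|\varepsilon_i|\,1\{|\varepsilon_i|>R,\ Z_i\in I_j\}.$$

**Proof.** We may assume $u\ne0$. On $I_j$ put

$$v=w_ju,\qquad\phi=v^2+v'^2,\qquad q=w_ju^2.$$

Let $\bar\phi$ be the average of $\phi$ over $I_j$, and let $\theta=2\int\phi\big/\int q$. By (4), $\theta\le2\beta$.

Let $\psi$ be the primitive of $\phi+\bar\phi-\theta q$ that vanishes at the left endpoint of $I_j$. It also vanishes at the right endpoint, and we extend it by zero. Moreover,

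$$|\psi|\le\int_{I_j}(\phi+\bar\phi)=4b\bar\phi=\bar\phi/(2R).$$

Define

$$\tau=\frac1{4\beta},\qquad\Psi_u=\lambda(2v-\tau\psi),\qquad h=\tau(\phi+\bar\phi)+q.$$

By (4), $\phi\le CR^8$, so $h\le CR^2$. Also $\tau|\psi|\le h$ and $\tau|\psi'|\le h$. For small $c_0$ it follows that $|\Psi_u'|\le1/2$, and that on $I_j$,

$$\lambda^{-1}(\Psi_u^2+\Psi_u'^2)\le8\lambda\phi+4\lambda h^2\le(32c_0+Cc_0R^{-4})h\le h/2.$$

For a real number $e$ with $|e|\le R$,

$$\tau(\psi'-e\psi)\ge\tau(\phi+\bar\phi/2)-q/2\ge h/2-q.$$

Combining the last two displays, on the interior of $I_j$ we get

$$\lambda^{-1}(e\Psi_u-\Psi_u'-\Psi_u^2-\Psi_u'^2)\ge2(ev-v')-q.$$

For $|e|>R$, the same inequality holds up to an error of $\tau|e\psi|\le CR^2|e|$. Outside $I_j$ both sides vanish. Take $e=\varepsilon_i$ and evaluate at $Z_i$. $\square$

Let $\mathcal U_j$ be the net of $2\mathcal P_j$ from (5). By Lemma 8 and Jensen's inequality,

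$$E\max_{u\in\mathcal U_j}\sum_{i\in A}V_i(\Psi_u)\le\kappa\log|\mathcal U_j|\le C\kappa R^4.$$

By (4), moving $u$ to its nearest net point changes $\zeta_{ij}(u)$ by at most $C(R^3+|\varepsilon_i|)e^{-R^2}1\{Z_i\in I_j\}$. Lemma 9 and (3) now give

$$M(A)\le C|J|\lambda^{-1}\kappa R^4+C|A|e^{-L}.$$

This is (13), and Theorem 3 is proved. $\square$

### A.3. The assumptions of [10]

Let $f$ be the density of $G*N(0,1)$. Let $\hat f$ be the normal kernel estimate based on $\boldsymbol Z$, with bandwidth $\sigma=(\log n)^{-1/2}$. The hypotheses below are part of Assumptions 1 and 2 of [10].

**Proposition 10.** *Suppose that $G([-D_n,D_n])\ge1-1/\log n$, where $D_n$ is a constant multiple of $\sqrt{\log n}$. Suppose also that $E(\hat f(z)\mid Z_i=z)=f(z)+O(1/\log n)$, uniformly in $i$ and $z$. Then, with $L=\log\log n$, we have $\operatorname{Reg}(\hat{\boldsymbol\mu}^I)=o(n)$.*

**Proof.** Let $\tilde f$ be the kernel estimate with bandwidth $\sigma/\sqrt2$. Then $\|\tilde f\|_2^2=n^{-1}\sum_i\hat f(Z_i)$, whose mean is $\|f\|_2^2+O(\sigma^2)$. Since $|f''|\le1$, also $E\langle\tilde f,f\rangle=\|f\|_2^2+O(\sigma^2)$. Hence $E\|\tilde f-f\|_2^2=O(\sigma^2)$, and

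$$E\|\tilde f-f\|_1=2E\int(f-\tilde f)_+\le4\sqrt{D_n}\,E\|\tilde f-f\|_2+2\int_{|z|>2D_n}f=O\big((\log n)^{-1/4}\big).$$

Put $\Gamma_j=\sup_{p\in\mathcal P_j}|S_j(p)-ES_j(p)|$. The functions $s_j(p;\cdot)$ are supported on $I_j$. By Markov's polynomial inequality, their supremum norms and Lipschitz constants are at most $CR^C$. Therefore

$$\sum_jE\Gamma_j\le CnR^C\big(\sigma+E\|\tilde f-f\|_1\big)=o(n).$$

Let $p_j^*$ minimize $ES_j$ over $\mathcal P_j$. By (1) and (2), these polynomials satisfy the bound of Lemma 1. By (10),

$$\sum_iw_j(Z_i)(\hat p_j-p_j^*)^2(Z_i)\le2\Gamma_j.$$

Convexity and Minkowski's inequality give

$$\big(E\|\hat{\boldsymbol\mu}^I-\boldsymbol\mu\|^2\big)^{1/2}\le\big(nr(G)+Cne^{-L}\big)^{1/2}+o(\sqrt n).$$

Since $r(G)\le1$, the regret is $o(n)$. $\square$
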